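# Leveraging Offline Data without Negative Transfer in Online Linear Quadratic Control: A Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simulator data can speed up the learning of a controller, but it can also mislead, and the sim-to-real gap is seldom known. We ask whether such data can be used at no risk. We consider a linear quadratic regulator (LQR) with $n$ states, $m$ inputs, standard Gaussian noise and a known horizon $T\to\infty$. The unknown system lies in a compact set on which the state matrix is invertible and a stabilizing gain is known. Call an algorithm *harmless* if, whatever the offline data, its expected regret exceeds the local minimax regret of learning from scratch by at most $o(\sqrt T)$. Given at least $T$ well-excited samples from a simulator in the interior of the set, we determine when a harmless algorithm can save a constant fraction of the regret on all systems within distance $M_T$ of the simulator. For $nm\ge3$, this is possible if and only if $M_T=O(T^{-1/4})$. For $nm=2$, it is possible if and only if $M_T=O(T^{-1/2})$. For $nm=1$, it is impossible even with a perfect simulator. Our algorithm is not told $M_T$.

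## I. Introduction

Learning an LQR online incurs regret of order $m\sqrt{nT}$, up to logarithmic and system-dependent factors [1]–[4]. It is natural to try to reduce this cost with data from a similar system. Bajaj, Jaiswal and Gupta [5] do so by Thompson sampling. Their algorithm takes a bound on the dissimilarity as input, and they point out how hard it is to judge beforehand whether the data will help. We ask whether that judgment is needed at all. Can one algorithm profit from a good simulator and lose nothing to a bad one?

Earlier results suggest that some loss must be accepted. In LQR, a misspecified pre-trained representation adds a term linear in $T$ to the regret bounds of [6]. Knowing that an otherwise unstructured system lies within distance $M$ of a nominal model still leaves regret of order at least $\min\{TM^2,\sqrt T\}$ [3], [7]. In multi-armed bandits, improving the regret rate on accurate data worsens it on inaccurate data unless the bias is bounded in advance [8], [9]. The closest positive result is for linear bandits on a ball, where a hint can be exploited while preserving the worst-case rate [10]. That guarantee holds up to constant and logarithmic factors, so it still allows a bad hint to multiply the regret.

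In Gaussian estimation, shrinkage toward an arbitrary guess is free in dimension at least three [11], [12], also under sequential sampling [13]. We borrow several tools from that literature: these estimators, Brown's description of risk improvements by differential inequalities [14], the Blyth–Brown method for admissibility [15], [16], the integration by parts behind the van Trees inequality [17], and Pinsker's truncated Gaussian prior [18]. Control differs because the learner buys its own data and keeps observing the system while it uses its estimate. This changes the critical dimension.

**Contributions:** We work with Gaussian noise, a known horizon, an invertible state matrix and a known stabilizing gain. All results concern the leading term of the expected regret as $T\to\infty$ with fixed dimensions. The local minimax regret without offline data is $2a\sqrt T$ for an explicit constant $a$. We prove this because it is our benchmark; see [19], [20] for other work on exact constants.

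Our main result, Theorem V.4, determines when an algorithm that never exceeds this benchmark can improve on it, given enough data from a simulator in the interior of the parameter set.

| Size of the input matrix | Dissimilarity at which a harmless gain is possible |
|---|---|
| $nm\ge3$ | exactly $M_T=O(T^{-1/4})$ |
| $nm=2$ | exactly $M_T=O(T^{-1/2})$ |
| $nm=1$ | none, not even $M_T=0$ |

For $nm\ge3$, only the simulator's input matrix needs to be accurate. For $nm=2$, shrinking the input matrix is not enough. We obtain a third coordinate by comparing the running closed loop with the simulator's prediction, and use it to decide whether to explore again. Finally, our algorithm matches a learner that is told the error of the input matrix, up to a fraction $O(d^{-1/3})$ of the benchmark, where $d$ is an effective dimension (Theorems V.1 and V.2).

Section II states the problem and Section III describes the offline data. Section IV presents the algorithm and Section V proves the bounds. Section VI treats several sources and Section VII concludes.

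**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, $\langle\cdot,\cdot\rangle$ is its inner product, and $\|\cdot\|$ is the operator norm. We write $\|X\|_W^2=\mathbf{Tr}(X^\top WX)$ and $x_+=\max\{x,0\}$. Constants $c,C>0$ may change between lines. They may depend on the problem, unless called absolute, but never on $T$.

## II. Problem Formulation

### A. Classical LQR Design

For $\theta=[A\ B]$, a fixed $x_1$ and known $Q,R\succ0$, let
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and independent $w_t\sim\mathcal N(0,\mathbf I)$. For stabilizable $\theta$, let $P$ be the Riccati solution, $K$ the optimal gain and $J=\mathbf{Tr}P$ the optimal average cost. These are smooth in $\theta$. Define
$$F=A+BK,\quad H=R+B^\top PB,\quad \Sigma=F\Sigma F^\top+\mathbf I,\quad \Gamma=PF,$$
$$W=\Gamma\Sigma\Gamma^\top,\quad \kappa=\sqrt{\mathbf{Tr}W},\quad a=m\kappa,\quad d=m\kappa^2/\|W\|\in[m,nm].$$
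Put $\mathcal L_k=\sum_{t\le k}\|u_t-Kx_t\|_H^2$. Completing the square gives, for every causal policy of finite expected cost,
$$\mathbb E\sum_{t\le k}(c_t-J)=\mathbb E\mathcal L_k+\|x_1\|_P^2-\mathbb E\|x_{k+1}\|_P^2. \tag{1}$$
The next lemma is standard; see [3].

**Lemma 1.** *If $A$ is invertible, so is $\Gamma$. Uniformly on compact sets of stabilizable systems, for small increments,*
$$K(\theta+[\dot A\ \dot B])-K=-H^{-1}\dot B^\top\Gamma+O\big(|\dot A+\dot BK|+|\dot A|^2+|\dot B|^2\big).$$

*Proof.* We have $RK+B^\top PF=0$, so $A=(\mathbf I+BR^{-1}B^\top P)F$. This gives the first claim. Let $E=\dot A+\dot BK$. Differentiating $P=Q+K^\top RK+F^\top PF$ gives $\dot P=F^\top\dot PF+E^\top\Gamma+\Gamma^\top E$, so $\dot P=O(|E|)$. Differentiating the first identity gives $H\dot K=-\dot B^\top\Gamma-B^\top(\dot PF+PE)$. ∎

### B. Model and Problem Statement

**Assumption 1.** The horizon $T$ is known. The true system lies in a known compact set $\Theta$. Every member of $\Theta$ has invertible $A$ and is stabilized by a known gain $K_{\rm st}$.

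The state matrix of a sampled continuous-time plant is always invertible. Fix a compact neighborhood $\Theta^+$ of $\Theta$ with the same two properties.

The learner receives a dataset $\mathcal D$ of $S$ transitions from an unknown simulator $\theta^{\rm sim}=[A^{\rm sim}\ B^{\rm sim}]$. An algorithm specifies a causal, possibly randomized, policy for each $T$. Its regret is
$$\mathcal R_T(\theta)=\mathbb E_\theta\sum_{t=1}^T\big(c_t-J(\theta)\big).$$
We write $\mathcal R_T(\theta\mid\mathcal D)$ when the dataset is held fixed.

An algorithm is **harmless** if
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta,\ \mathcal D}\ \big[T^{-1/2}\mathcal R_T(\theta\mid\mathcal D)-2a(\theta)\big]\le0.$$
It **gains at dissimilarity $M_T$** if
$$\limsup_{T\to\infty}\ \sup_{\theta\in\Theta,\ |\theta-\theta^{\rm sim}|\le M_T}\ \big[T^{-1/2}\mathcal R_T(\theta)-2a(\theta)\big]<0.$$
Theorems V.1 and V.2 justify the benchmark $2a(\theta)$. It is attained without informative offline data, and no algorithm beats it uniformly on an open set.

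**Problem 1.** For which $n$, $m$ and $M_T$ can a harmless algorithm gain?

## III. Offline Data-Generation

The dataset is independent of the online noise, and its law does not depend on the controlled system. Our algorithm uses it only through an estimate $\hat\theta^{\rm sim}=[\hat A^{\rm sim}\ \hat B^{\rm sim}]$. Harmlessness requires nothing of this estimate. A gain requires the following.

**Assumption 2.** For some constant $C_{\rm sim}$ and all large $S$, the bound $|\hat\theta^{\rm sim}-\theta^{\rm sim}|\le C_{\rm sim}/\sqrt S$ holds with probability at least $1/2$.

Least squares satisfies this when the simulator runs under a stabilizing gain with independent unit-variance Gaussian excitation. Our lower bounds hold even if $\theta^{\rm sim}$ is revealed exactly.

## IV. Shrinkage with Offline Data for LQR (SOD-LQR) Algorithm

A check mark denotes evaluation at a pilot estimate $\check\theta$. The algorithm also keeps a center $B^c$ and an estimate $\bar F$ of $A+B\check K$. Let $N=\lceil\sqrt T\rceil$. The quantity to be learned is the scaled error of the center,
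$$h=\sqrt N\,(B-B^c)\check H^{-1/2}.$$
An estimate $\hat h$ is converted into the gain
$$\mathcal K(\hat h)=K\big([\,\bar F-\hat B\check K\ \ \hat B\,]\big),\qquad \hat B=B^c+N^{-1/2}\hat h\check H^{1/2}.$$

The subroutine **Probe**$(e)$ treats each coordinate vector $\mathbf e_i\in\mathbb R^m$ in turn. For $N$ steps it applies $u_t=\check Kx_t+\sqrt e\,s_t\check H^{-1/2}\mathbf e_i$, with independent uniform signs $s_t$. It returns the matrix whose $i$th column is
$$N^{-1/2}\sum_t s_t(x_{t+1}-\bar Fx_t)-\sqrt{eN}\,B^c\check H^{-1/2}\mathbf e_i .$$

> **Algorithm 1: SOD-LQR**
>
> 1. For $\lceil T^{0.48}\rceil$ steps, apply $K_{\rm st}x_t$ plus a vector of independent uniform signs. Compute $\check\theta$ by least squares. Set $B^c=\hat B^{\rm sim}$ if $|\hat B^{\rm sim}-\check B|\le T^{-0.23}$, and $B^c=\check B$ otherwise.
> 2. Apply $\check K$ for $\lceil T^{3/4}\rceil$ steps. Regress $x_{t+1}$ on $x_t$ to get $\bar F$.
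> 3. Set $Y_1=\text{Probe}(e_1)$ and $X_1=Y_1/\sqrt{e_1}$.
> 4. If $\eta>0$, apply $K'=\mathcal K(X_1)$ for $\lceil\eta T\rceil$ steps, regress $x_{t+1}$ on $x_t$ to get $\hat F$, and set
> $$Z=\sqrt T\,\mathbf{Tr}\big[(\hat F-\hat A^{\rm sim}-B^cK')\check\Gamma^{-1}\big]+\tfrac12|X_1|^2.$$
> 5. Set $Y_2=\text{Probe}(e_2)$ and $X=(\sqrt{e_1}Y_1+\sqrt{e_2}Y_2)/(e_1+e_2)$.
> 6. Apply $\mathcal K(\hat h)$ until time $T$.
>
> *Safeguard:* switch permanently to $K_{\rm st}$ if $\check\theta\notin\Theta^+$, if a required quantity is undefined, or if $|x_t|+|u_t|>T$ for the intended input.

One of three rules selects $e_1,\eta,e_2$ and $\hat h$. In the rules, $W,\kappa,a,d$ are evaluated at $\check\theta$. We use Rule 2 if $nm=2$, Rule 3 if $d\ge d_0$ for a large absolute constant $d_0$, and Rule 1 otherwise.

**Rule 1.** Take $e_1=\kappa$, $\eta=e_2=0$, and a smoothed form of Berger's estimator [12],
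$$\hat h=X-\frac{c_1W^{-1}X}{c_2+\|X\|_{W^{-1}}^2},\qquad c_1=\frac{(nm-2)_+}{\kappa},\quad c_2=\frac1{\kappa\|W\|}.$$

**Rule 2.** Identify $\mathbb R^{n\times m}$ with $\mathbb R^2$. For $y=(h,z)\in\mathbb R^3$ and a large constant $b\ge2$, let $\rho=(b^2+|y|^2)^{1/2}$ and
$$V(y)=-\rho^{-5/2}y-\big(3zh\rho^{-7/2},\ 4\rho^{-3/2}-3|h|^2\rho^{-7/2}\big). \tag{2}$$
The last component of $V$ is at most $|z|\rho^{-5/2}-\rho^{-3/2}\le0$. Fix a smooth $\chi\ge0$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(2^{-j}x)=1$ for $x>0$. Draw $j\ge1$ with probability $p_j=(2^{1/4}-1)2^{-j/4}$, and let
$$V_j=(V_j^h,V_j^z)=p_j^{-1}\chi(2^{-j}\rho)V.$$
Take
$$e_1=\kappa,\quad \eta=2^{-3j/2},\quad e_2=-V_j^z(X_1,Z)/m,\quad \hat h=X+W^{-1}V_j^h(X_1,Z).$$
If $2^j>T^{0.01}$, take $\eta=e_2=0$ and $\hat h=X$ instead.

**Rule 3.** Let $\delta=d^{-1/3}$, $k=1/(72\delta)$, $e_1=\delta\kappa$ and $\eta=0$. Compute $\hat\gamma=\|X_1\|_W^2/a-1/\delta$. With probability $q=\min\{1,(\hat\gamma/k-1)_+\}$, take
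$$e_2=\kappa-e_1,\qquad \hat h=X-\frac{aX}{a+\|X\|_W^2}.$$
Otherwise let $\lambda=1-1/\max\{1,\hat\gamma\}$, and take $e_2=\lambda\kappa$ and $\hat h=\sqrt{\lambda/\kappa}\,Y_2$.

We analyze the rules in a **reduced model** with unknown $(h,z)$ and observations
$$Y_i=\sqrt{e_i}\,h+\Xi_i,\qquad Z=z+\tfrac12|X_1-h|^2+\eta^{-1/2}\omega. \tag{3}$$
Given $\eta$, the variables $\Xi_1,\Xi_2,\omega$ are independent, the $\Xi_i$ are standard Gaussian matrices, and $\mathbb E\omega^{24}\le C$ for a constant determined by $\Theta^+$. In this model Rule 2 has no cap on $j$. The risk, maximized over the allowed laws of $\omega$, is
$$r(h,z)=\mathbb E\big[m(e_1+e_2)+\eta\|X_1-h\|_W^2+(1-\eta)\|\hat h-h\|_W^2\big]. \tag{4}$$
The following reduction is proved in the Appendix.

**Theorem IV.1.** *Suppose Assumption 1 holds, and let*
$$z=\sqrt T\,\mathbf{Tr}\big[\big(A-\hat A^{\rm sim}+(B-B^c)K\big)\check\Gamma^{-1}\big]+\tfrac12|h|^2.$$
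*Uniformly in $\theta\in\Theta$ and $\mathcal D$, with $r$ computed from $\check W$,*
$$T^{-1/2}\mathcal R_T(\theta\mid\mathcal D)\le\mathbb E\big[r(h,z)\mathbf 1\{\check\theta\in\Theta^+\}\big]+o(1).$$
*Moreover, $|\check\theta-\theta|\le T^{-0.235}$ with probability $1-o(1)$.*

## V. Regret Analysis

### A. Upper Bounds

If $X\sim\mathcal N(h,\mathbf I/\kappa)$ and $f$ is smooth and Lipschitz, Gaussian integration by parts gives
$$\mathbb E\|X-f(X)-h\|_W^2=a+\mathbb E\big[\|f\|_W^2-\tfrac2\kappa\operatorname{div}(Wf)\big]. \tag{5}$$

**Lemma 2.** *Rule 1 satisfies*
$$r\le2a-\frac{c_1^2}{c_2+\|h\|_{W^{-1}}^2+m\mathbf{Tr}(W^{-1})/\kappa}.$$

*Proof.* Let $U=c_2+\|X\|_{W^{-1}}^2$. In (5), $\operatorname{div}(Wf)\ge\kappa c_1^2/U$ and $\|f\|_W^2\le c_1^2/U$. Apply Jensen's inequality to $1/U$ and add $me_1=a$. ∎

The idea of Rule 2 is that $Z$ is correlated with the squared error of $X_1$. A second probe whose energy depends on $Z$ therefore affects the risk just as shrinkage in a third coordinate would. Energy cannot be negative, which is the reason for the second term in (2).

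**Lemma 3.** *Let $nm=2$. If $b$ is large enough, depending only on $\Theta^+$, then Rule 2 satisfies $r(y)\le2a-\rho(y)^{-5/2}/(2\kappa)$ for all $y$.*

*Proof.* The parenthesized field in (2) equals $2\big(-h\,\partial_z\rho^{-3/2},\ \operatorname{div}_h(h\rho^{-3/2})\big)$, which has zero divergence. Hence
$$\operatorname{div}V=-3\rho^{-5/2}+\tfrac52|y|^2\rho^{-9/2}\le-\tfrac12\rho^{-5/2}.$$
Also $\sum_jp_jV_j=V$. By homogeneity in $(b,y)$, we have $|\nabla^i(p_jV_j)|\le C2^{-j(3/2+i)}$ for $i=0,1,2$. All constants in this proof are independent of $b$ and $j$.

Fix $j$ and let $r_j$ be the conditional risk. Put $\xi=X_1-h$ and
$$\mathsf s=\big(\xi,\ \|\xi\|_W^2/a-1\big),\qquad \mathsf t=\big(\xi,\ |\xi|^2/2\big).$$
Since $\xi\sim\mathcal N(0,\mathbf I/\kappa)$, we have $\operatorname{Cov}(\|\xi\|_W^2,|\xi|^2/2)=m$. Therefore
$$\mathbb E\mathsf s=0,\qquad \mathbb E\,\mathsf s\mathsf t^\top=\mathbf I_3/\kappa. \tag{6}$$
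The observed point is $\hat y=(X_1,Z)=y'+\mathsf t$, where $y'=y+(0,\eta^{-1/2}\omega)$. The final error is
$$\hat h-h=\frac{\kappa\xi+\sqrt{e_2}\,\Xi_2}{\kappa+e_2}+W^{-1}V_j^h(\hat y).$$
Averaged over $\Xi_2$, its squared $W$-norm is
$$\|\xi\|_W^2-\tfrac{2e_2}{\kappa}\|\xi\|_W^2+me_2+2\langle\xi,V_j^h(\hat y)\rangle+O\big((1+|\xi|^2)|V_j(\hat y)|^2\big).$$
Substituting into (4) and using $me_2=-V_j^z(\hat y)$ gives
$$r_j-2a=2\mathbb E\langle\mathsf s,V_j(\hat y)\rangle+O\Big(\mathbb E\big[(1+|\xi|^2)\big(|V_j(\hat y)|^2+\eta|V_j(\hat y)|\big)\big]\Big). \tag{7}$$

Suppose first that $2^j\ge\rho(y)/4$. Expand $V_j$ about $y'$, which is independent of $\xi$, and use (6). Then replace $y'$ by $y$. This gives
$$\mathbb E\langle\mathsf s,V_j(\hat y)\rangle=\kappa^{-1}\operatorname{div}V_j(y)+O\big(\eta^{-1/2}\sup|\nabla^2V_j|\big).$$
After multiplication by $p_j$, this error and the two errors in (7) have orders $2^{-11j/4}$, $2^{-11j/4}$ and $2^{-3j}$. Their sum over these $j$ is $O(\rho(y)^{-11/4})$.

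Now suppose $2^j<\rho(y)/4$. Then $V_j$ vanishes near $y$, and $V_j(\hat y)\ne0$ requires $|\hat y-y|\ge\rho(y)/2$. The $L^{24}$ norm of $\hat y-y$ is $O(\rho(y)^{3/4})$, so this event has probability $O(\rho(y)^{-6})$. By (7) and the Cauchy–Schwarz inequality, $|r_j-2a|\le C\rho(y)^{-3}$.

Summing with weights $p_j$ gives $r-2a\le-\rho^{-5/2}/\kappa+C\rho^{-11/4}$. Since $\rho\ge b$, it suffices to take $b\ge(2\kappa C)^4$. ∎

Define
$$\psi(\gamma)=\gamma\quad(\gamma\le1),\qquad \psi(\gamma)=2-1/\gamma\quad(\gamma\ge1).$$
The next lemma is proved in the Appendix.

**Lemma 4.** *Let $d\ge d_0$ and $\gamma=\|h\|_W^2/a$. Rule 3 satisfies both*
$$r/a\le2-\min\{\delta,\ 1/(8+4\gamma)\}\qquad\text{and}\qquad r/a\le\psi(\gamma)+77\delta.$$

**Theorem V.1.** *Under Assumption 1, SOD-LQR is harmless. Moreover, there are an absolute constant $C_0$ and, for each $\mu>0$, a constant $c_\mu>0$ such that the following hold uniformly in $\theta\in\Theta$ and $\mathcal D$.*

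1. *If $nm\ge3$ and $|B-\hat B^{\rm sim}|\le\mu T^{-1/4}$, then $\mathcal R_T(\theta\mid\mathcal D)\le(2a-c_\mu+o(1))\sqrt T$.*
2. *The same bound holds if $nm=2$ and $|\theta-\hat\theta^{\rm sim}|\le\mu T^{-1/2}$.*
3. *For all $n,m$, with $D=\sqrt T\,\|(B-\hat B^{\rm sim})H^{-1/2}\|_W^2$,*
$$\mathcal R_T(\theta\mid\mathcal D)\le\big(a\,\psi(D/a)+C_0\,a\,d^{-1/3}+o(1)\big)\sqrt T.$$

*Proof.* Lemmas 2–4 give $r\le2\check a$, so Theorem IV.1 gives harmlessness. In cases 1 and 2, $B^c=\hat B^{\rm sim}$ with probability $1-o(1)$. Then $h$ is bounded in case 1 and $(h,z)$ is bounded in case 2, so the lemmas give a uniform saving.

For part 3, take $C_0=\max\{77,2d_0^{1/3}\}$. Every rule then satisfies $r\le\check a\psi(\|h\|_{\check W}^2/\check a)+C_0\check a\check d^{-1/3}$. Work on the event $|\check\theta-\theta|\le T^{-0.235}$. If $B^c=\hat B^{\rm sim}$, then $\|h\|_{\check W}^2=(1+o(1))D$. Otherwise $D\ge cT^{0.04}$, so $\psi(D/a)=2-o(1)$ and the bound $r\le2\check a$ suffices. ∎

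**Remark 1.** The constants $b$ and $d_0$ are not optimized. Rule 1 alone can save a substantial amount. If $n=m=4$, $W$ is a multiple of $\mathbf I$ and $h=0$, Lemma 2 removes at least 36% of the benchmark.

### B. Lower Bounds

In this subsection, Assumption 1 holds, $\theta^{\rm sim}$ is interior to $\Theta$, and $K,H,\Gamma,W,\kappa,a,d$ are evaluated at $\theta^{\rm sim}$. The algorithm may know $\theta^{\rm sim}$, and we regard $\mathcal D$ as part of its randomization. All statements also hold along any subsequence of horizons.

For $h\in\mathbb R^{n\times m}$ and $\alpha\in\mathbb R^{n\times n}$, consider
$$B=B^{\rm sim}+T^{-1/4}hH^{1/2},\qquad A=A^{\rm sim}-T^{-1/4}hH^{1/2}K+T^{-1/2}\alpha\Gamma.$$
The $h$-directions are the hard directions of [3]. Call a family of these parameters *local* if $h=O(1)$ and $\alpha=O(T^{1/8})$. With $\zeta_t=T^{-1/4}H^{1/2}(u_t-Kx_t)$ and $\nu_t=T^{-1/2}\Gamma x_t$,
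$$x_{t+1}=A^{\rm sim}x_t+B^{\rm sim}u_t+\alpha\nu_t+h\zeta_t+w_t. \tag{8}$$

Sums over $t$ now run up to $T'=T-\lceil\log T\rceil$. Let $\hat W=\sum\nu_t\nu_t^\top$ and $\mathcal E_0=\{\|\hat W-W\|\le T^{-1/8}\}$. On $\mathcal E_0$, regress the algorithm's inputs on its states:
$$\hat h=-\hat W^{-1}\sum\nu_t\zeta_t^\top,\qquad g=\sum|\zeta_t+\hat h^\top\nu_t|^2.$$
Both are functions of the data alone. Put $\xi=\hat h-h$ and $\ell=(g+\|\xi\|_W^2)\mathbf 1_{\mathcal E_0}$. The next lemma, proved in the Appendix, says that every algorithm pays for an exploration energy $g$ and an estimation error $\xi$.

**Lemma 5.** *If $\mathcal R_T=O(\sqrt T)$ uniformly on a local family, then uniformly on it, $\mathbb P_\theta(\mathcal E_0)\to1$ and $\mathbb E_\theta\ell\le T^{-1/2}\mathcal R_T(\theta)+o(1)$.*

Let $\Lambda(h,\alpha)$ be the likelihood of the first $T'$ transitions. For fixed data in $\mathcal E_0$, define the matrix-valued operator $\mathsf D$ by letting $\langle U,\mathsf D\rangle$ be the derivative in the direction $(U,U\hat h^\top)$. Let $\Delta=\langle\mathsf D,W\mathsf D\rangle$. A *prior* is a function $\pi=\varphi^2$ with $\varphi$ smooth and compactly supported. It need not be normalized. Write $\mathbb E_\pi=\int\pi\,\mathbb E_\theta\,dh\,d\alpha$.

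**Lemma 6.** *Suppose $\mathbb E_\theta\ell$ is bounded on the support of $\pi$. For every data event $\mathcal E\subseteq\mathcal E_0$, real $\lambda$ and constant matrix $\xi_0$,*
$$\mathbb E_\pi\Big[\mathbf 1_{\mathcal E}\big\|\xi-\xi_0-\tfrac\lambda\kappa\mathsf D\log(\pi\Lambda)\big\|_W^2\Big]=\mathbb E_\pi\Big[\mathbf 1_{\mathcal E}\Big(\|\xi-\xi_0\|_W^2-2\lambda a+\lambda^2g-\tfrac{\lambda^2}{\kappa^2}\Delta\log\pi\Big)\Big].$$

*Proof.* Fix the data and let $p=\pi\Lambda$. Moving by $(U,U\hat h^\top)$ changes the mean in (8) by $U(\zeta_t+\hat h^\top\nu_t)$. Hence $\Delta\log\Lambda=-\kappa^2g$. The operator $\mathsf D$ has constant coefficients, so integration by parts gives
$$\int\langle\xi-\xi_0,W\mathsf Dp\rangle=m\kappa^2\int p,\qquad \int p\,\|\mathsf D\log p\|_W^2=-\int p\,\Delta\log p.$$
For the second identity, write $p=f^2$ with $f=\varphi\sqrt\Lambda$. Then $p\Delta\log p=2f\Delta f-2\|\mathsf Df\|_W^2$ where $f\neq0$, and $\mathsf Df=0$ almost everywhere on $\{f=0\}$.

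Expand the square and integrate over the data in $\mathcal E$. All terms are integrable because $\pi|\nabla^2\log\pi|$ and $\mathbb E_\theta[\mathbf 1_{\mathcal E_0}|\hat h|^2]$ are bounded. ∎

We will use product priors $\pi=\phi(h)^2\pi_s(\alpha)$. Here $\pi_s$ is the dilation by $s$ of a fixed normalized prior on the unit ball, with $s\to\infty$ and $s\le T^{1/8}$. The factor $\pi_s$ contributes $O(s^{-2})$ to the expectations of $|\Delta\log\pi|$ and $|\mathsf D\log\pi_s|^2$ on $\mathcal E_0$. Under the hypothesis of Lemma 5, therefore,
$$\kappa^{-2}\,\mathbb E_\pi[\mathbf 1_{\mathcal E_0}\Delta\log\pi]\to-\mathcal J(\phi),\qquad \mathcal J(\phi)=\frac4{\kappa^2}\int\|\nabla\phi\|_W^2. \tag{9}$$

**Theorem V.2.** *For every algorithm the following hold, with $C_0$ an absolute constant.*

1. *If $M_TT^{1/4}\to\infty$, then $\liminf_T\sup_{|\theta-\theta^{\rm sim}|\le M_T}[T^{-1/2}\mathcal R_T(\theta)-2a(\theta)]\ge0$.*
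2. *Fix $D>0$, which the algorithm may know. Take the supremum over $\theta$ with $|\theta-\theta^{\rm sim}|\le T^{-1/5}$ and $\sqrt T\|(B-B^{\rm sim})H^{-1/2}\|_W^2\le D$. Then*
$$\liminf_T\ \sup_\theta\ T^{-1/2}\mathcal R_T(\theta)\ge a\,\psi(D/a)-C_0\,a\,d^{-1/3}.$$

*Proof.* We may assume that the regret is $O(\sqrt T)$ on the support of each prior used. For $\int\phi^2=1$ and $0\le\lambda\le1$, Lemma 6 and (9) give
$$\liminf_T\mathbb E_\pi\ell\ge2\lambda a-\lambda^2\mathcal J(\phi). \tag{10}$$
For part 1, take $\lambda=1$, dilate $\phi$ so that $\mathcal J(\phi)$ is arbitrarily small, and apply Lemma 5.

For part 2, we may assume $\delta=d^{-1/3}\le1/4$. Let $\phi_0^2$ be the centered isotropic Gaussian density with $\mathbb E\|h\|_W^2=(1-2\delta)D$. Then $\mathcal J(\phi_0)=a^2/((1-2\delta)D)$ and $\operatorname{Var}\|h\|_W^2\le2D^2/d$. By Chebyshev's inequality, $\|h\|_W^2>(1-\delta)D$ has probability at most $2\delta$.

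Multiply $\phi_0$ by a smooth function of $\|h\|_W^2/D$ that falls from 1 to 0 on $[1-\delta,1]$ with slope at most $2/\delta$. The gradient of this factor has $W$-norm at most $4\|W\|/(\delta\sqrt D)$. After normalization,
$$\sqrt{\mathcal J(\phi)}\le(1-2\delta)^{-1/2}\big[(1-2\delta)^{-1/2}+8\delta^2\big]\,a/\sqrt D.$$
Now take $\lambda=\min\{1,D/a\}$ in (10). ∎

**Remark 2.** For $S=T$ and dissimilarity $T^{-1/5}$, the Bayes bound of [5] reads $\tilde O(T^{3/10})$. It is derived under a special assumption on the prior. By part 1, it cannot hold uniformly over the dissimilarity ball.

**Theorem V.3.** *Consider any harmless algorithm.*

1. *If $nm=1$, then $\liminf_TT^{-1/2}\mathcal R_T(\theta^{\rm sim})\ge2a$.*
2. *If $nm=2$ and $M_T\sqrt T\to\infty$, then the conclusion of Theorem V.2, part 1, holds.*

*Proof.* Fix a smooth $\Phi$ that equals 1 on $(-\infty,0]$ and 0 on $[1,\infty)$, with values in $[0,1]$. For $y\in\mathbb R^2$ and $L\ge1$, let $\phi_L(y)=\Phi(L^{-1}\log|y|)$. Then $\int|\nabla\phi_L|^2=O(1/L)$.

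- If $nm=1$, put $z=\alpha-h^2/2$, $y=(h,z)$ and $\pi=\phi_L(y)^2$. This change of variables has Jacobian one.
- If $nm=2$, put $y=h$ and $\pi=\phi_L(y)^2\pi_s(\alpha)$, with $s=\min\{T^{1/8},M_T\sqrt T/\|\Gamma\|\}$.

Let $\mathbb E_y$ denote expectation given $y$, averaged over $\pi_s$ in the second case. The systems entering $\mathbb E_0$ are within distance $M_T$ of $\theta^{\rm sim}$ in the second case, and equal $\theta^{\rm sim}$ in the first. By Lemma 5, it suffices to show $\liminf_T\mathbb E_0\ell\ge2a$. We may pass to subsequences. Harmlessness gives, uniformly on every local family,
$$\mathbb E_\theta\ell\le2a+o(1). \tag{11}$$

*Step 1: The prior term vanishes.* We claim that
$$\lim_{L\to\infty}\limsup_T\big|\mathbb E_\pi[\mathbf 1_{\mathcal E_0}\Delta\log\pi]\big|=0. \tag{12}$$
For $nm=2$, this follows from (9).

For $nm=1$, we have $a=\kappa$, $\Delta=\kappa^2\mathsf D^2$, $\mathsf Dh=1$, $\mathsf Dz=\xi$ and $\mathsf D\xi=-1$. For any fixed prior, $f=\log\pi$ therefore satisfies
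$$\mathsf D^2f=f_{hh}+2\xi f_{hz}+\xi^2f_{zz}-f_z. \tag{13}$$
By (11), along a subsequence, $\mathbb E_y[\mathbf 1_{\mathcal E_0}\xi]$ and $\mathbb E_y[\mathbf 1_{\mathcal E_0}\xi^2]$ converge weak-* on compact sets to bounded functions $\beta$ and $v$, with $0\le v\le2/\kappa$. Since $\int\pi f_z=0$,
$$\mathbb E_\pi[\mathbf 1_{\mathcal E_0}\mathsf D^2f]\to\int\pi\,(f_{hh}+2\beta f_{hz}+vf_{zz}). \tag{14}$$

We first identify the behavior of $\beta$ and $v$ at large scales. Use the prior $\varrho^{-2}\phi(y/\varrho)^2$ with $\int\phi^2=1$. For it, the limit in (14) is $O(\varrho^{-2})$. Let $\bar\beta$ and $\bar v$ be the averages of $\beta$ and $v$ under this prior. Lemma 6 with $\xi_0=\bar\beta$, together with (11), gives
$$\kappa^2(\bar v-\bar\beta^2)-2\lambda\kappa+\lambda^2\big(2\kappa-\kappa^2\bar v+O(\varrho^{-2})\big)\ge0\quad\text{for all }\lambda.$$
The discriminant is nonpositive, so
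$$(1-\kappa\bar v)^2+\bar\beta^2(2\kappa-\kappa^2\bar v)=O(\varrho^{-2}).$$
Thus $\bar v\to1/\kappa$ and $\bar\beta\to0$. The functions $\phi^2$ span a dense subspace of $L^1$. Hence, as $\varrho\to\infty$,
$$\beta(\varrho\,\cdot)\to0\quad\text{and}\quad v(\varrho\,\cdot)\to1/\kappa\quad\text{weak-* in }L^\infty. \tag{15}$$

Return to $\pi=\phi_L^2$. With $(\beta,v)$ replaced by $(0,1/\kappa)$, integration by parts shows that the limit in (14) is $O(1/L)$. On the annulus $1\le|y|\le e^L$,
$$\pi\nabla^2f=\tfrac2L(\Phi\Phi')(L^{-1}\log|y|)\,\nabla^2\log|y|+O(L^{-2}|y|^{-2}),$$
and $\pi\nabla^2f$ vanishes elsewhere. In polar coordinates, the error of the replacement is
$$\frac2L\int_0^L(\Phi\Phi')(x/L)\,G(x)\,dx+O(1/L),$$
where $G$ is bounded and
$$\int_x^{x+1}G=\int_{1\le|y|\le e}\Big[2\beta(e^xy)\,\partial_{hz}\log|y|+\big(v(e^xy)-\tfrac1\kappa\big)\partial_{zz}\log|y|\Big]dy.$$
By (15), this tends to zero as $x\to\infty$. Splitting $[0,L]$ into unit intervals proves (12).

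*Step 2: Equality holds on average near the simulator.* Let $\mathcal E_1=\mathcal E_0\cap\{g\le8a\}$ and $\mathcal E_2=\mathcal E_0\setminus\mathcal E_1$. Let $q_L=1/(L|y|\phi_L)$ on the part of the annulus where $\phi_L>0$, and $q_L=0$ elsewhere. The first two derivatives of $\log\phi_L^2$ are $O(q_L+q_L^2)$, and $\int\phi_L^2q_L^2=O(1/L)$.

On $\mathcal E_2$ we have $1+|\xi|^2\le C\ell$. Using (13) when $nm=1$, we get
$$\kappa^{-2}|\Delta\log\phi_L^2|\le\ell/4+C\ell q_L^2\quad\text{on }\mathcal E_2.$$
Also $\ell-2a\ge3\ell/4$ there, and $\mathbb E_\pi[\ell q_L^2]=O(1/L)$ by (11). Adding this contribution to Lemma 6 on $\mathcal E_1$, with $\lambda=1$ and $\xi_0=0$, gives
$$\begin{aligned}&\mathbb E_\pi[2a-\ell]+\tfrac12\mathbb E_\pi[\mathbf 1_{\mathcal E_2}\ell]+\mathbb E_\pi\big[\mathbf 1_{\mathcal E_1}\|\xi-\kappa^{-1}\mathsf D\log(\pi\Lambda)\|_W^2\big]\\&\qquad\le\kappa^{-2}\big|\mathbb E_\pi[\mathbf 1_{\mathcal E_0}\Delta\log\pi]\big|+C/L+o(1).\end{aligned}$$
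By (11), each term on the left is the integral of a function of $\theta$ that is at least $-o(1)$. Restrict the integrals to $|y|<1$, where $\phi_L=1$ for every $L$. There $\mathsf D\log\pi$ is zero if $nm=1$ and has second moment $O(s^{-2})$ if $nm=2$. Let $T\to\infty$ and then $L\to\infty$. By (12),
$$\int_{|y|<1}\Big(|\mathbb E_y\ell-2a|+\mathbb E_y[\mathbf 1_{\mathcal E_2}\ell]+\mathbb E_y\big[\mathbf 1_{\mathcal E_1}|\kappa\xi-\mathsf D\log\Lambda|^2\big]\Big)dy\to0. \tag{16}$$

*Step 3: Large losses are negligible.* We claim that for large $\tau$,
$$\limsup_T\int_{|y|<1}\mathbb E_y[\ell\,\mathbf 1\{\ell>\tau\}]\,dy\le Ce^{-c\sqrt\tau}. \tag{17}$$
The event $\mathcal E_2$ is covered by (16). On $\mathcal E_1\cap\{\ell>\tau\}$ we have $\ell\le C|\xi|^2$. So (16) also covers the part of this event where $|\mathsf D\log\Lambda|\le\kappa|\xi|/2$.

On the remainder, suppose $i\le|\xi|<i+1$ for an integer $i$. One of the at most four signed coordinate matrices $U$ satisfies $\langle U,\mathsf D\log\Lambda\rangle\ge\kappa i/3$. Translating the parameter by $(U,U\hat h^\top)$ then multiplies $\Lambda$ by at least $e^{\kappa i/3-4a}$. For fixed data and $U$, this translation preserves Lebesgue measure.

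Set $s=1$ if $nm=1$. The translated parameter lies in $\{|h|\le2,\ |\alpha|\le s+i+3\}$, and the prior is at most $Cs^{-n^2}$. Since $\Lambda$ integrates to one over the data, the prior-weighted probability of this event is at most $Ci^4e^{-\kappa i/3}$. Multiplying by $Ci^2$ and summing over $i\ge c\sqrt\tau$ proves (17).

*Step 4: Passing to $y=0$.* For $|y|<1$, compare $\theta=(h,\alpha)$ with $\theta'=(0,\alpha')$. Here $\alpha'=0$ if $nm=1$ and $\alpha'=\alpha$ if $nm=2$. Write $\ell_\theta$ and $\ell_{\theta'}$ for their losses.

Stop observing transitions as soon as the running sum of $|\zeta_t|^2+|\nu_t|^2$ exceeds $C\tau$. For large $C$, stopping never occurs on $\mathcal E_0\cap\{\ell_\theta\le\tau\}$. Thus $\ell_\theta\mathbf 1\{\ell_\theta\le\tau\}$ is a function of the stopped data. By (8), the Kullback–Leibler divergence between the two stopped laws is $O(\tau|y|^2)$. Also $\ell_\theta\le\ell_{\theta'}+C\sqrt\tau|y|$ whenever $\ell_\theta\le\tau$. Pinsker's inequality now gives
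$$\mathbb E_0\ell\ge\mathbb E_y[\ell\,\mathbf 1\{\ell\le\tau\}]-C\tau^{3/2}|y|.$$
Average over $|y|<\tau^{-2}$ and use (16) and (17):
$$\liminf_T\mathbb E_0\ell\ge2a-C\tau^4e^{-c\sqrt\tau}-C\tau^{-1/2}.$$
Letting $\tau\to\infty$ completes the proof. ∎

### C. The Trichotomy

**Theorem V.4.** *Suppose Assumptions 1 and 2 hold, $\theta^{\rm sim}$ is interior to $\Theta$, and $S\ge T$. A harmless algorithm that gains at dissimilarity $M_T\ge0$ exists if and only if*
$$nm\ge3\ \text{ and }\ M_T=O(T^{-1/4}),\qquad\text{or}\qquad nm=2\ \text{ and }\ M_T=O(T^{-1/2}).$$
*In both cases SOD-LQR is such an algorithm. In the first case, $S\ge\sqrt T$ suffices.*

*Proof.* In the two listed cases, Assumption 2 puts us in part 1 or part 2 of Theorem V.1, for a fixed $\mu$, with probability at least $1/2$. The algorithm is harmless on the complementary event. It therefore saves at least $(c_\mu/2-o(1))\sqrt T$.

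Otherwise, either $nm=1$, or the relevant one of $M_TT^{1/4}$ and $M_T\sqrt T$ diverges along a subsequence. Theorems V.2 and V.3 then rule out a gain. ∎

## VI. Extension to Multiple Offline Sources

Given finitely many offline estimates, let Step 1 use the one whose input matrix is nearest to $\check B$. The proof of Theorem IV.1 needs only that $\hat A^{\rm sim}$ and $B^c$ are fixed by the end of Step 1 and that $|B^c-\check B|\le T^{-0.23}$. The algorithm therefore remains harmless.

Suppose further that the true system and the sources are fixed, every offline estimation error is $o_{\mathbb P}(T^{-1/4})$, and at least one source has the correct input matrix. With probability tending to one, such a source is selected, and $h\to0$ in probability. The risk bound in the proof of Theorem V.1 then gives regret at most $(C_0ad^{-1/3}+o(1))\sqrt T$. The state matrices of all the sources may be arbitrarily wrong.

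## VII. Conclusion

Under Assumptions 1 and 2, an untrusted simulator can lower the leading term of the regret without ever raising it, unless the plant is scalar. The tolerable dissimilarity has order $T^{-1/4}$ when $nm\ge3$ and $T^{-1/2}$ when $nm=2$. The results are asymptotic in $T$. They do not cover unknown horizons, non-Gaussian noise or singular state matrices.

## Appendix

### A. Proof of Theorem IV.1

Unchecked matrices are evaluated at the true system. Write $U\prec v$, or $U=O_\prec(v)$, if $\mathbb P(|U|>T^\epsilon v)=O(T^{-p})$ for all $\epsilon,p>0$, uniformly in $\theta$ and $\mathcal D$. The safeguard makes the second moment of $\mathcal L_T$ polynomial in $T$. The same holds for the loss in (4). The exceptional events in this notation are therefore negligible. The bounds below also show that the safeguard fires only on such an event.

We use the following facts for each block of $N'\in[T^{0.4},T]$ steps. In a block, the gain is fixed and is either $K_{\rm st}$ or within $o(1)$ of $K$, and the excitation is bounded.

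- Uniform exponential stability gives $\max_t|x_t|\prec1$.
- By Burkholder's moment inequality, the sums of products of $x_t$ with $w_t$ or with the current signs are $\prec\sqrt{N'}$. So are the centered sums of products of noises and signs.
- The empirical state covariance satisfies the stationary Lyapunov equation up to these sums and boundary terms. It is therefore within $O_\prec(N'^{-1/2})$ of the stationary covariance.

*Steps 1 and 2.* These facts give
$$\check\theta-\theta\prec T^{-0.24},\qquad \bar F-(A+B\check K)\prec T^{-3/8},\qquad h\prec T^{0.02}.$$
The two steps contribute $O_\prec(T^{0.48})$ to $\mathcal L_T$.

*Probes.* All energies are bounded. A probe contributes $me\sqrt T+O_\prec(T^{0.26})$ to $\mathcal L_T$ and returns
$$\sqrt e\,h+\Xi+O_\prec(T^{-3/8}). \tag{18}$$
The columns of $\Xi$ are the sums $N^{-1/2}\sum s_tw_t$. They are exactly standard Gaussian and independent of the past.

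*Gains.* Under every rule, $X_1-h$ and $\hat h-h$ are $\prec T^{0.02}$. The model defining $\mathcal K(\hat h)$ thus differs from the truth by increments with $\dot B\prec T^{-0.23}$ and $\dot A+\dot BK\prec T^{-3/8}$. Lemma 1 gives
$$\mathcal K(\hat h)-K=-N^{-1/2}\check H^{-1/2}(\hat h-h)^\top\check\Gamma+O_\prec(T^{-3/8}). \tag{19}$$
Applying this gain for $N'\ge T^{0.9}$ steps contributes $(N'/N)\|\hat h-h\|_{\check W}^2+O_\prec(T^{0.4})$. The same statements hold for $X_1$. Hence $T^{-1/2}\mathcal L_T$ is at most the loss inside (4), evaluated on the actual run, plus $O_\prec(T^{-0.02})$.

*The statistic $Z$.* Decompose
$$\hat F-\hat A^{\rm sim}-B^cK'=\big[A-\hat A^{\rm sim}+(B-B^c)K\big]+(B-B^c)(K'-K)+(\hat F-A-BK').$$
The first term contributes $z-\frac12|h|^2$ to $Z$. By (19), the second contributes $-\langle h,X_1-h\rangle+O_\prec(T^{-0.1})$.

For the third, run $\bar x_{t+1}=F\bar x_t+w_t$ from zero during Step 4. Apart from an exponentially decaying transient, $x_t-\bar x_t\prec T^{-0.23}$. The least squares formula shows that the contribution is $\eta^{-1/2}(\omega+O_\prec(T^{-0.23}))$, where
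$$\omega=\lceil\eta T\rceil^{-1/2}\sum_t\mathbf{Tr}\big(w_t\bar x_t^\top\Sigma^{-1}\check\Gamma^{-1}\big).$$
Given the pilot and $\eta$, this variable is independent of $\Xi_1,\Xi_2$. Its moments are bounded by Burkholder's inequality. Since $\eta^{-1/2}\le T^{0.01}$, adding $\frac12|X_1|^2$ gives (3) up to $O_\prec(T^{-0.1})$.

*Coupling.* Run the reduced model with the same $\Xi_1,\Xi_2,\omega$ and the same randomization.

- In Rule 1, $\hat h$ is Lipschitz in $X$.
- In Rule 2, the $V_j$ are uniformly bounded and Lipschitz, so the two values of $\sqrt{e_2}$ differ by $O_\prec(T^{-0.05})$. The cap on $j$ is active with probability $o(1)$, and the conditional risk is then bounded.
- In Rule 3, (18) perturbs $\hat\gamma$, $q$ and $\lambda$ by $O_\prec(T^{-0.3})$. The branches differ with probability $O(T^{-0.29})$, and both losses are $\prec T^{0.04}$.

Outside the capped case and the case of differing branches, the two values of $\hat h$ differ by $O_\prec(T^{-0.05})$, and the losses differ by $O_\prec(T^{-0.03})$. Taking expectations and using (1) proves the theorem. ∎

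### B. Proof of Lemma 4

The statistic $\hat\gamma$ has mean $\gamma$ and variance
$$\sigma^2=\frac{2m\mathbf{Tr}(W^2)}{a^2\delta^2\kappa^2}+\frac{4|Wh|^2}{a^2\delta\kappa}\le2\delta+4\delta^2\gamma.$$

Given $X_1$, the branch that uses $\lambda$ has expected loss $\ell_1=a[\delta+2\lambda+(1-\lambda)^2\gamma]$. We claim that
$$\ell_1/a\le\psi(\gamma)+\delta+(\hat\gamma-\gamma)^2. \tag{20}$$
Let $\gamma'=\max\{1,\hat\gamma\}$. If $\gamma\ge1$, the excess over $\psi(\gamma)+\delta$ is $(\gamma-\gamma')^2/(\gamma\gamma'^2)$. If $\gamma<1$, it is $\lambda[2(1-\gamma)+\gamma\lambda]$, with $\lambda\le(\hat\gamma-1)_+$. Both are at most $(\hat\gamma-\gamma)^2$.

Let $\ell_2$ be the loss of the other branch, defined whether or not that branch is selected. In it, $X\sim\mathcal N(h,\mathbf I/\kappa)$ and $f=aX/U$, with $U=a+\|X\|_W^2$. We have
$$\operatorname{div}(Wf)\ge a(m\kappa^2-2\|W\|)/U,\qquad \|f\|_W^2\le\min\{a^2/U,\ a/4\}.$$
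For $d\ge8$, identity (5) and Jensen's inequality give
$$\mathbb E\ell_2/a\le2-\frac{1-4/d}{2+\gamma}\le2-\frac1{4+2\gamma}.$$
Also $\ell_2\le\frac32a+2\|X-h\|_W^2$, so $(\mathbb E\ell_2^2)^{1/2}\le5a$. The risk is $r=\mathbb E[(1-q)\ell_1+q\ell_2]$.

Suppose $\gamma\le4k$. Then $\sigma^2\le3\delta$. For large $d_0$, we have $k\ge1$ and $5\sigma/k\le\delta$. Since $q$ is $1/k$-Lipschitz in $\hat\gamma$, $\operatorname{Cov}(q,\ell_2)\le\delta a$. With $\bar q=\mathbb Eq$, (20) gives
$$r/a\le(1-\bar q)\psi(\gamma)+\bar q\Big(2-\frac1{4+2\gamma}\Big)+5\delta.$$
Both averaged quantities are at most $2-1/(12k)=2-6\delta$. Hence $r/a\le2-\delta$. Moreover, $\bar q(2-\psi(\gamma))\le72\delta$. Indeed, $\bar q\le\sigma/k\le\delta$ if $\gamma\le k$, and $2-\psi(\gamma)\le1/k$ otherwise. Hence $r/a\le\psi(\gamma)+77\delta$.

Suppose $\gamma>4k$. Then $q=1$ unless $\hat\gamma<\gamma/2$, and $\sigma^2\le6\delta\gamma$. A polynomial $G$ of degree two in Gaussian variables satisfies $\mathbb EG^4\le81(\mathbb EG^2)^2$ [21, Ch. 5]. So $\mathbb P(\hat\gamma<\gamma/2)\le C\delta^2/\gamma^2$ with $C$ absolute. Since $\ell_1\le a(3+\gamma)$, for large $d_0$ we get
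$$r/a\le2-\frac1{4+2\gamma}+\frac{C\delta^2(3+\gamma)}{\gamma^2}\le2-\frac1{8+4\gamma}.$$
Finally, $2\le\psi(\gamma)+18\delta$ in this range. ∎

### C. Proof of Lemma 5

Let $\bar x_{t+1}=F(\theta)\bar x_t+w_t$ with $\bar x_1=x_1$. Stability gives
$$\sum_{t\le T'+1}|x_t-\bar x_t|^2\le C\mathcal L_{T'}. \tag{21}$$
In particular, $\mathbb E|x_{T'+1}|^2\le C(1+\mathbb E\mathcal L_{T'})$.

The last $i=T-T'$ steps have expected cost at least $\mathbb E\|x_{T'+1}\|_{P_i}^2$, where $P_i$ is the $i$th Riccati iterate started from zero. These iterates increase to $P(\theta)$, uniformly on $\Theta$ by Dini's theorem. By (1),
$$\mathcal R_T\ge(1-o(1))\,\mathbb E\mathcal L_{T'}-O(\log T).$$
Thus $\mathbb E\mathcal L_{T'}=O(\sqrt T)$.

The empirical covariance of $\bar x_t$ is within $O(T^{-1/2})$ of $\Sigma(\theta)$ in expectation. Together with (21) and the Cauchy–Schwarz inequality, this gives $\mathbb E\|\hat W-W\|=O(T^{-1/4})$. Markov's inequality gives $\mathbb P(\mathcal E_0)\to1$.

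By Lemma 1,
$$T^{-1/4}H^{1/2}\big(u_t-K(\theta)x_t\big)=\zeta_t+h^\top\nu_t+O(T^{-1/8}|\nu_t|).$$
Since $\mathbb E\sum|\nu_t|^2=O(1)$ and $H(\theta)\to H$, it follows that
$$\mathbb E\sum|\zeta_t+h^\top\nu_t|^2\le T^{-1/2}\mathcal R_T+o(1).$$
On $\mathcal E_0$, the regression residuals are orthogonal to the regressors. The sum on the left therefore equals $g+\|\xi\|_{\hat W}^2\ge(1-o(1))\ell$. ∎
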